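# Entanglement-breaking time in random Lindblad dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoherence is complete once the evolution of an open system can be reproduced by a measurement followed by a state preparation, that is, once it is entanglement breaking. We determine when this happens for random Lindbladians of dimension $N\to\infty$. We take a fixed number $k\ge2$ of equally weighted Lindblad operators from any of the three Gaussian or three Ginibre ensembles, and a Gaussian Hamiltonian of fixed strength. With probability tending to one, the channel acquires a positive partial transpose at time $(x_{\rm PPT}+o(1))\log N$ and becomes entanglement breaking at time $(x_{\rm EB}+o(1))\log N$. Both constants are given by decay rates of Schatten norms in the free-probability limit, and neither depends on the Dyson class. They obey $1<x_{\rm EB}/x_{\rm PPT}\le3/2$. The dynamics therefore passes through a window of bound entanglement of length proportional to $\log N$, in which the Schmidt number is at least a power of $N$.

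## I. Introduction

The loss of purity is the usual measure of how quickly an environment makes a quantum system classical [1]. For chaotic systems it can be studied by sampling the Lindblad operators from random matrix ensembles [2]. The spectra, gaps and steady states of such generators have been explored at length [3–6]. Yang, Xu and del Campo [7] computed the initial decay rate of the purity and found a common limit $\langle D_L\rangle$ for the Gaussian and Ginibre ensembles, GXE and GinXE (${\rm X=O,U,S}$). They also proposed that one exponential with this rate describes the purity at all times.

A low purity does not by itself make the evolution classical, since the system may still be entangled with a reference. This is excluded exactly when the channel is entanglement breaking (EB) [8]. A weaker condition, positivity of the partial transpose (PPT), makes any remaining entanglement undistillable, or bound [9]. The depolarizing semigroup, which obeys the exponential law of Ref. [7] exactly, acquires the two properties at the same instant.

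Hanson, Rouzé and Stilck França [10] bounded the EB time of general semigroups. Their lower bounds use the PPT criterion and so cannot separate the two times. In the static setting, a random state on $\mathbb C^N\otimes\mathbb C^N$ becomes PPT when its environment has dimension $4N^2$ [11], and separable near $N^3$, up to logarithms [12]. Related results treat Schmidt numbers [13], a single random channel [14], and the composition of two independent random maps [15]. A Lindblad semigroup is harder to analyze, because it reuses the same few matrices a number of times that grows with $N$.

When does random Lindblad dynamics become classical? Is this time fixed by $\langle D_L\rangle$? Does it depend on the symmetry class? Does bound entanglement appear on the way?

We answer these questions to leading order in $\log N$, for a fixed number $k\ge2$ of equally weighted Lindblad operators. The PPT time is set by the late-time decay of the purity in the free limit. The EB time is strictly larger and involves the Rényi entropies of orders between one and two. The proof combines an expansion of the channel at times of order $\log N$ with a decoupling argument that controls its leading term on all product states.

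Section II states the result. Sections III and IV treat the decay rates for GXE and GinXE. Section V derives the two times from estimates proved in Appendixes A–D, and Sec. VI concludes.

## II. The entanglement-breaking time and the random Lindblad operator

Fix $k\ge2$ and $\eta\ge0$. Let $\Lambda_t=e^{t\mathcal L}$, where

$$\mathcal L(\rho)=\mathcal J(\rho)+A\rho+\rho A^\dagger,\qquad \mathcal J(\rho)=\frac1k\sum_{\alpha=1}^kL_\alpha\rho L_\alpha^\dagger,\tag{1}$$

with $A=-iH-K/2$ and $K=\frac1k\sum_\alpha L_\alpha^\dagger L_\alpha$.

We build all six ensembles from independent $N\times N$ GUE matrices $Z_0,\dots,Z_{m-1}$ with entries of variance $1/N$. In the unitary class, put $X_a=Z_a$. In the other classes, put $X_a=(Z_a\pm Z_a^\sharp)/\sqrt2$, where $\sharp$ is the transpose or, for even $N$, the symplectic dual. Then

$$H=\eta X_0,\qquad L_\alpha=X_\alpha\ \ ({\rm GXE}),\qquad L_\alpha=\frac{X_\alpha+iX_{k+\alpha}}{\sqrt2}\ \ ({\rm GinXE}).$$

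The minus sign is used only for $a>k$. In these units $\langle D_L\rangle\to2$.

The Choi matrix of a map $\Phi$ is $J(\Phi)=\frac1N\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$. A completely positive map is PPT if the partial transpose $J(\Phi)^\Gamma$ is positive, and EB if $J(\Phi)$ is separable. Both properties persist under further evolution. We denote the first times at which $\Lambda_t$ has them by $t_{\rm PPT}$ and $t_{\rm EB}$.

For the limit $N\to\infty$, let $\mathcal F$ be the Fock space with orthonormal basis $|w\rangle$ indexed by words in $m$ letters. Put $\ell_a|w\rangle=|aw\rangle$ and $s_a=\ell_a+\ell_a^\dagger$. These free semicircular operators generate a $C^*$-algebra $\mathcal A$ with faithful trace $\tau(y)=\langle\emptyset|y|\emptyset\rangle$ [16]. Replacing $X_a$ by $s_a$ in Eq. (1) gives a generator $\mathcal L_\infty$. It is bounded on $\mathcal A$, on the Schatten classes $S_p(\mathcal F)$, and on $L^2(\tau)\cong\mathcal F$, whose norm we write $\|\cdot\|_\tau$. Define

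$$\omega_t=e^{t\mathcal L_\infty}(|\emptyset\rangle\langle\emptyset|),\qquad g(\theta)=-\lim_{t\to\infty}\frac1t\log\|\omega_t\|_{p},\qquad p=\frac1{1-\theta},\tag{2}$$

for $0\le\theta\le\frac12$. Set $g_*=g(\frac12)$, so that the purity of $\omega_t$ decays at the rate $2g_*$, and

$$\chi(x)=\min_{0\le\theta\le1/2}\,[1+\theta-xg(\theta)].$$

**Theorem 1.** *For fixed $k\ge2$ and $\eta\ge0$, in each of the six ensembles, the following limits hold in probability:*

$$\frac{t_{\rm PPT}}{\log N}\to x_{\rm PPT}=\frac1{g_*},\qquad \frac{t_{\rm EB}}{\log N}\to x_{\rm EB}=\min_{0<\theta\le1/2}\frac{1+\theta}{g(\theta)}.\tag{3}$$

*The constants do not depend on the Dyson class, and $1<x_{\rm EB}/x_{\rm PPT}\le3/2$. If $x_{\rm PPT}<x<x_{\rm EB}$, then $\chi(x)>0$, and with probability tending to one the state $J(\Lambda_{x\log N})$ is PPT and has Schmidt number at least $N^{\chi(x)-o(1)}$.*

The proof needs the following facts about the free dynamics. Let $F_t(r)$ be the sum of the $r$ largest eigenvalues of $\omega_t$.

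**Lemma 2.**

*(a) The limit (2) exists. The function $g$ is continuous, concave and nondecreasing, with $0\le g(\theta)\le C\theta$. The norm of $e^{t\mathcal L_\infty}$ on $S_2$ is $e^{-g_*t+o(t)}$.*

*(b) On $L^2(\tau)$, the essential spectral radius of $e^{\mathcal L_\infty}$ is at most $e^{-g_*}$.*

*(c) One has $g_*>0$. There are $\gamma_0>0$ and a positive invertible stationary $\sigma\in\mathcal A$ with $\tau(\sigma)=1$ such that $\|e^{t\mathcal L_\infty}y-\tau(y)\sigma\|_\tau\le Ce^{-\gamma_0t}\|y\|_\tau$.*

*(d) For fixed $x>0$ and $t=x\log N$, there is $r=r_N$ with $F_t(r)\ge N^{\chi(x)-1-o(1)}(1+\sqrt{r/N})$.*

Parts (a), (b) and (d) are proved in Appendix D. Only part (c) distinguishes Hermitian from non-Hermitian Lindblad operators.

## III. The decay rates with GXE

For $n\ge2$, and for $y\in S_2(\mathcal F)$ or $y\in L^2(\tau)$ with $\tau(y)=0$, the corresponding Hilbert norms satisfy

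$$\sum_{a=1}^n\|[s_a,y]\|^2\ge\frac{(n-1)^2}{4n}\|y\|^2.\tag{4}$$

To see this, we use Voiculescu's dual operators [17]. Let $D_a=[s_a,\cdot\,]$, and let $p_a=\ell_a-\ell_a^\dagger$ act from the left. On $S_2$ one has $[D_a,p_a]=2(1-\ell_a\ell_a^\dagger)$. On $\mathcal F$ there is an extra term $-2|\emptyset\rangle\langle\emptyset|$, which vanishes on traceless $y$. Since $\sum_a\ell_a\ell_a^\dagger\le1$,

$$2(n-1)\|y\|^2\le\sum_a\langle y,[D_a,p_a]y\rangle\le4\|y\|\sum_a\|D_ay\|,$$

and Eq. (4) follows from the Cauchy–Schwarz inequality.

For GXE, ${\rm Re}\langle y,\mathcal L_\infty y\rangle=-\frac1{2k}\sum_\alpha\|[s_\alpha,y]\|^2$ on both spaces. Lemma 2(c) therefore holds with $\sigma=1$ and $g_*\ge\gamma_0=(k-1)^2/8k^2$.

## IV. The decay rates with GinXE

For GinXE, $g$ is determined by the evolution between two consecutive jumps. Define the positive, possibly divergent, integrals

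$$R_z=\int_0^\infty e^{zt}\,e^{tA}|\emptyset\rangle\langle\emptyset|e^{tA^\dagger}dt,\qquad G_z=K^{1/2}R_zK^{1/2}.$$

In the free limit, $K$ has the Marchenko–Pastur law $\mu_k$ of mean one, supported on $[y_-,y_+]$ with $y_\pm=(1\pm k^{-1/2})^2$. We claim that

$$g(\theta)=\sup\{z:\ \|G_z\|_p<k^\theta\}.\tag{5}$$

Expanding in the number of jumps writes $\omega_t$ as a mixture of the vectors $T|\emptyset\rangle$, where $T=k^{-n/2}e^{t_0A}L_{\alpha_1}e^{t_1A}\cdots L_{\alpha_n}e^{t_nA}$ and $\sum_i t_i=t$. Their overlaps factorize:

$$\tau(T^\dagger T')=\delta_{nn'}\,\tau(e^{t_0A^\dagger}e^{t_0'A})\prod_{i=1}^n\frac{\delta_{\alpha_i\alpha_i'}}{k}\,\tau(e^{t_iA^\dagger}Ke^{t_i'A}).\tag{6}$$

Indeed, multiplying the column $(L_\alpha)$ of GinUE matrices by an independent Haar unitary $U$ changes neither its law nor $A$. In the limit, $U$ is free from $M_k(\mathcal A)$ [16]. Then $T^\dagger T'$ is a word with $n$ factors $U^\dagger$ followed by $n'$ factors $U$, separated by elements of $M_k(\mathcal A)$. By freeness, its trace vanishes if exactly one of $n,n'$ is zero, or if the element between the last $U^\dagger$ and the first $U$ is traceless. We may thus replace that element by its trace and cancel $U^\dagger U$. Iteration gives Eq. (6).

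Up to its kernel, $\int_0^\infty e^{zt}\omega_t\,dt$ is therefore unitarily equivalent to $\bigoplus_nR_z\otimes(G_z\otimes\mathbb 1_k/k)^{\otimes n}$. Since $K$ is invertible, this lies in $S_p$ exactly when $\|G_z\|_p<k^\theta$. It does so whenever $z<g(\theta)$. Conversely, if it does, positivity gives $\|\int_t^{t+\delta}\omega_{t'}dt'\|_p\le Ce^{-zt}$. The map $\int_0^\delta e^{t'\mathcal L_\infty}dt'$ is invertible for small $\delta$, so $z\le g(\theta)$. This proves Eq. (5).

Because $\|e^{tA}\|^2\le e^{-y_-t}$, the function ${\rm tr}\,G_z$ is continuous for $z<y_-$. It equals $1$ at $z=0$, and hence $g_*>0$. The state $\sigma$ is constructed in Appendix D. For self-adjoint $y\in\mathcal A$ with $\tau(\sigma y)=0$, the Heisenberg evolution $y_t$ obeys

$$\frac d{dt}\tau(\sigma y_t^2)=-\frac1k\sum_\alpha\tau\big(\sigma[L_\alpha,y_t]^\dagger[L_\alpha,y_t]\big)\le-2\gamma_0\,\tau(\sigma y_t^2)$$

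for some $\gamma_0>0$. Here we used $\|[L_\alpha^\dagger,y_t]\|_\tau=\|[L_\alpha,y_t]\|_\tau$, Eq. (4), and the upper and lower bounds on $\sigma$. Duality gives Lemma 2(c).

For $\eta=0$ the rates are explicit. The integral $G_z$ diverges for $z>y_-$. For $z\le y_-$ it has the kernel $2\sqrt{yy'}/(y+y'-2z)$ on $L^2(\mu_k)$. Its trace $\int y(y-z)^{-1}d\mu_k$ increases to $\sqrt k$ as $z\uparrow y_-$. Thus $g_*=y_-$, which is the rate found by Can for the dissipative form factor [4].

For $0\le z<y_-$ we also have $y_-/(y_+-z)\le\|G_z\|_p\le y_-/(y_--z)$. This gives $g(\theta)=1-k^{-\theta}+O(k^{-1/2})$, uniformly in $\theta$. For purely dissipative GinXE dynamics, Eq. (3) becomes

$$x_{\rm PPT}=\frac1{(1-k^{-1/2})^2},\qquad x_{\rm EB}=1+\frac{\log\log k+1+o(1)}{\log k}\quad(k\to\infty).\tag{7}$$

## V. The window of bound entanglement

Let $\Pi(\rho)={\rm tr}(\rho)\mathbb 1/N$. For maps, put $\langle\Phi,\Psi\rangle={\rm tr}[J(\Phi)^\dagger J(\Psi)]$, with norm $\|\Phi\|_J$. We write $a\lesssim b$ if, for each $\epsilon>0$, $a\le N^\epsilon b$ with probability tending to one. Other statements about random maps are also meant with probability tending to one.

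### A. Three estimates

For a word $w$, let $X^w$ be the corresponding matrix product. Colons denote Wick ordering in the Gaussian entries [18]. For $\xi\in\mathcal F$ and an operator $c$ on $\mathcal F$, define

$$Y_\xi=\sum_w\xi_w:\!X^w\!:\,,\qquad I(c)(\rho)=\sum_{u,v}c_{uv}:\!X^u\rho\,X^{v\dagger}\!:\,.$$

Coefficients are always deterministic and supported on words of length $O(\log N)$. The estimates are uniform in the choice of coefficients.

**Lemma 3** (Appendix A).

$$\mathbb E\|Y_\xi\|^2\lesssim\|\xi\|^2,\tag{8}$$

$$\mathbb E\big\|I(|\xi\rangle\langle\zeta|)-Y_\xi(\cdot)Y_\zeta^\dagger\big\|_J^2\lesssim N^{-2}\|\xi\|^2\|\zeta\|^2,\tag{9}$$

$$\|J(I(c))^\Gamma\|\lesssim\|c\|_2/N,\tag{10}$$

$$|\langle I(c),I(c')\rangle-{\rm tr}(c^\dagger c')|\lesssim N^{-1/2}\|c\|_2\|c'\|_2.\tag{11}$$

Call a map $R$ *negligible* if both $N^{-\delta}\Pi\pm R$ are EB for some fixed $\delta>0$. When $J(R)$ is not Hermitian, this refers to its Hermitian part. Let $P$ project onto words of length at most $d=\lceil C_1\log N\rceil$, with $C_1$ large depending on $x$.

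**Proposition 4** (Appendix B). *For fixed $x>0$, $t=x\log N$ and $c_t=P\omega_tP$,*

$$\Lambda_t=I(c_t)+\Sigma_t+R_t.\tag{12}$$

*Here ${\rm tr}J(\Sigma_t)\le1$, the map $\Sigma_t-N^{-\epsilon}\Pi$ is EB for every fixed $\epsilon>0$, and $\|R_t\|_J\lesssim1/N$. If $xg_*>1$, then $R_t$ is negligible.*

**Proposition 5** (Appendix C). *For every $\epsilon>0$ one can write $I(c)=M+\mathcal E$, where*

$$\|M\|_{1\to\infty}\le N^\epsilon\big(\|c\|_\infty+N^{-1/2}\|c\|_2\big),\qquad\|\mathcal E\|_J\le N^{\epsilon-1}\|c\|_2.\tag{13}$$

We also need sufficient conditions for separability. If $R$ preserves Hermiticity, then $\mu\Pi+R$ is EB in each of these cases:

- **(S1)** $\|R\|_J\le\mu/N^2$.
- **(S2)** $\|R\|_{1\to\infty}\le\mu/2N^2$.
- **(S3)** $R=Y(\cdot)Y^\dagger$ with $N\|Y\|^2\le\mu$.

Condition (S1) is the Gurvits–Barnum theorem that $\mathbb 1+\Delta$ is separable for Hermitian $\Delta$ with $\|\Delta\|_2\le1$ [19]. The others follow from the standard average over pure states $\psi=|\psi\rangle\langle\psi|$,

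$$N(N+1)\int{\rm tr}(\psi\rho)\,\psi\,d\psi=\rho+{\rm tr}(\rho)\mathbb 1.$$

Conjugation by $Y$ gives (S3). The same identity shows that $\Phi(\rho)=N\int{\rm tr}(\psi\rho)\,\Phi((N+1)\psi-\mathbb 1)\,d\psi$ for every linear $\Phi$. The matrix $(N+1)\psi-\mathbb 1$ has trace one and trace norm below $2N$, which gives (S2).

### B. The PPT time

By Lemma 2(a) and the truncation bound (D3), $\|c_t\|_p=N^{-xg(\theta)+o(1)}$.

If $xg_*>1$, Eq. (10) gives $\|J(I(c_t))^\Gamma\|\le N^{-2-\delta}$ for some $\delta>0$. The negligible map $R_t$ satisfies the same bound. Since $J(\Sigma_t)^\Gamma\ge N^{-2-\epsilon}$ for every $\epsilon$, the channel is PPT.

Suppose that $xg_*<1$ and that $\Lambda_t$ is PPT. Take the inner product of Eq. (12) with $I(c_t)$. Partial transposition preserves this inner product, and $J(\Lambda_t)^\Gamma$ and $J(\Sigma_t)^\Gamma$ are positive with trace at most one. Hence

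$$\|I(c_t)\|_J^2\le2\|J(I(c_t))^\Gamma\|+\|I(c_t)\|_J\|R_t\|_J.$$

Equations (10) and (11) then give $\|c_t\|_2\lesssim1/N$, a contradiction. This proves the first limit in Eq. (3).

### C. Separability after $x_{\rm EB}\log N$

Let $x>x_{\rm EB}$. Then $xg_*>1$, and $\|c_t\|_p\le N^{-1-\theta-\delta}$ for some $\theta\in(0,\frac12]$ and $\delta>0$. Split $c_t=c'+c''$, where $c'=\sum_{j\le N}\lambda_j|\xi_j\rangle\langle\xi_j|$ contains the $N$ largest eigenvalues. Hölder's inequality and $\lambda_N\le N^{-1/p}\|c_t\|_p$ give

$$\|c'\|_1\le N^{-1-\delta},\qquad\|c''\|_\infty\le N^{-2-\delta},\qquad\|c''\|_2\le N^{-3/2-\delta}.$$

Proposition 5, (S1) and (S2) show that $I(c'')$ is negligible. By Eq. (9) and (S1), $I(c')$ differs from $\sum_j\lambda_jY_{\xi_j}(\cdot)Y_{\xi_j}^\dagger$ by a negligible map. By Eq. (8) and (S3), this sum becomes EB after adding $N^{-\delta/2}\Pi$. The term $\Sigma_t$ supplies all the required multiples of $\Pi$, so $\Lambda_t$ is EB.

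### D. Entanglement before $x_{\rm EB}\log N$

Lemma 2 shows that the minimum in Eq. (3) is attained at some $\theta>0$. Since $g(\theta)\le g_*$, we have $x_{\rm EB}>x_{\rm PPT}$. The choice $\theta=\frac12$ bounds the ratio by $3/2$.

Let $x_{\rm PPT}<x<x_{\rm EB}$, so that $\chi(x)>0$. As for static random states [12,13], we build a witness from the fluctuating part of the state. Take $r$ from Lemma 2(d), let $c$ project onto the $r$ leading eigenvectors of $c_t$ (all of them, if there are fewer), and put $b=1+\sqrt{r/N}$. For small $\epsilon$, Proposition 5 gives $I(c)=M+\mathcal E$ with $\|M\|_{1\to\infty}\le N^\epsilon b$. Since $\|c_t\|_2\le1/N$, Eqs. (11) and (13) imply

$$|\langle M,I(c_t)\rangle|\ge{\rm tr}(cc_t)-N^{\epsilon-3/2}\sqrt r\ge N^{\chi(x)-1-o(1)}\,b.\tag{14}$$

A unit vector $\Psi$ of Schmidt rank $n_S$ satisfies $|\langle\Psi|J(M)|\Psi\rangle|\le n_S\|M\|_{1\to\infty}/N$, as its Schmidt decomposition shows. The map $\Sigma_t$ is EB, and $R_t$ is a difference of EB maps whose Choi matrices have vanishing trace. If $J(\Lambda_t)$ has Schmidt number $n_S$, Eq. (12) therefore gives

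$$|\langle M,I(c_t)\rangle|\le(n_S+2)\,N^{\epsilon-1}b.$$

Comparison with Eq. (14) yields $n_S\ge N^{\chi(x)-o(1)}$, since $\epsilon$ is arbitrary. This completes the proof of Theorem 1. ∎

## VI. Discussion and Conclusion

The independence of the Dyson class, observed at short times in Ref. [7], persists until the evolution becomes classical. The initial decoherence rate does not determine when that happens. It tends to the same value for all the models considered here, while the constants in Eq. (7) depend on $k$. They approach the depolarizing value $1$ as $k\to\infty$, but $x_{\rm EB}$ does so only logarithmically.

Bound entanglement occupies a nonvanishing fraction of the entanglement lifetime in all these models, asymptotically at most one third. In particular, with probability tending to one, $\Lambda_t^2$ is EB whenever $\Lambda_t$ is PPT. This is the conclusion of the PPT-squared conjecture [20], to which a counterexample among general channels has recently been reported [21].

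The case $k=1$, the subleading terms of the two times, and a closed form of $g$ for GXE are not addressed here.

## Appendix A: Ensemble Averages of Wick-Ordered Products

The contraction rules are

$$\mathbb E[X_aBX_a]=\frac{{\rm tr}B\pm B^\sharp}N,\qquad\mathbb E[X_a\,{\rm tr}(X_aB)]=\frac{B\pm B^\sharp}N.\tag{A1}$$

The terms with $\sharp$, called twisted, are absent in the unitary class.

Consider a bounded number of strings $X^w$ of length $O(\log N)$, arranged in $n$ traces and divided into Wick-ordered groups. Each group is summed against a coefficient tensor. Fixing all the lengths costs a power of $\log N$. The average is a sum over pairings of the letters, with no pair inside a group [18], where each pair is straight or twisted. A pairing with $E$ pairs and $f$ index loops contributes a contraction of the coefficients times a factor of modulus at most $N^e$, where $e=f-E$. We use three facts.

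**(i)** A contraction in which no tensor is joined to itself is bounded by the product of the $\ell^2$ norms. This follows by repeated use of the Cauchy–Schwarz inequality.

**(ii)** By Euler's formula, a connected component containing $j$ traces contributes at most $2-j$ to $e$. A trace that forms a component alone contributes $1$ only if its pairing is noncrossing and untwisted.

**(iii)** For fixed $e_0$, the sum of $N^e$ over pairings with $e\le e_0$ and no pair inside a string is at most $(\log N)^CN^{e_0}$.

To prove (iii), we merge parallel edges, as in the usual enumeration of maps. There are $2E$ corners between consecutive letters. Call a corner regular if its index loop contains exactly two corners, and let $B$ count the irregular ones. A loop with one corner can occur only where two strings meet. Therefore $f\le(2E-B)/2+B/3+O(1)$, that is, $B\le-6e+O(1)$.

Across a regular corner, the partner and twist of one letter determine those of the next. A pairing is thus specified by its irregular corners and by one partner and twist in each of at most $B+n$ runs. There are at most $(4E+1)^{2B+n}$ choices. Since $E=O(\log N)$, the sum over $e$ is dominated by a geometric series, and (iii) follows.

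*Proof of Lemma 3.* For each fixed $q$, facts (i)–(iii) give

$$\mathbb E\,{\rm tr}(Y_\xi Y_\xi^\dagger)^q\le N(\log N)^{C_q}\|\xi\|^{2q}.\tag{A2}$$

Taking $q$ large proves Eq. (8). The bound (A2) remains valid if the Wick-ordered group also contains a bounded number of *closed strings* ${\rm tr}X^z$, $z\ne\emptyset$. Such a trace cannot form a component alone.

In Eq. (9), the squared norm is $N^{-2}$ times a sum of products of two traces. Expanding the square cancels every pairing except those that join $\xi$ to $\zeta$ in both copies. These connect the two traces, so $e\le0$.

For Eq. (10), note that $NJ(I(c))^\Gamma$ is the product of $\Theta=\sum c_{uv}:\!X^{v\dagger}\otimes X^u\!:$ and the swap. Two traces occur in $\mathbb E\,{\rm tr}(\Theta\Theta^\dagger)^q$, which is thus at most $N^2(\log N)^{C_q}\|c\|_2^{2q}$. Again take $q$ large.

Finally, in the mean of $\langle I(c),I(c')\rangle$, the value $e=2$ requires the nested pairing in both traces. This gives exactly ${\rm tr}(c^\dagger c')$. In the second moment, $e=4$ gives $|{\rm tr}(c^\dagger c')|^2$. All other pairings lose a factor $N$, and Chebyshev's inequality gives Eq. (11). ∎

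## Appendix B: The Channel at Logarithmic Times

**The stationary part.** Put $\mathcal L'=\mathcal L-\Pi$. Since $\Pi\mathcal L=0$, Duhamel's formula gives

$$\Lambda_t=e^{t\mathcal L'}+\Sigma_t,\qquad\Sigma_t=\int_0^te^{-t'}\Lambda_{t-t'}\Pi\,dt'.\tag{B1}$$

In particular, $\|e^{t\mathcal L'}\|_{1\to1}\le2$, and so $\|e^{t\mathcal L'}\|_{2\to2}\le2\sqrt N$.

We use strong convergence in the form of Theorem 2.10 of Ref. [22]. For independent centered self-adjoint Gaussian matrices with $\|\mathbb EX_a^2-\mathbb 1\|\to0$ and entry covariance of norm $O(1/N)$, it gives $\|Q(X)\|\to\|Q(s)\|$ almost surely for every polynomial $Q$.

By Lemma 2(c), $e^{T\mathcal L_\infty}(1)\ge\sigma/\|\sigma\|\ge2c_0$, with $c_0>0$ independent of $T$. Thus $\Lambda_T(\mathbb 1)\ge c_0$ for fixed $T$ and large $N$, and $\Lambda_{nT}(\mathbb 1)\ge c_0^n$. Intermediate times are covered by $\Lambda_{t'}(\mathbb 1)\ge e^{t'A}e^{t'A^\dagger}\ge e^{-Ct'}$. Since $T$ is arbitrary, $\Lambda_{t'}(\mathbb 1)\ge N^{-o(1)}$ for all $t'\le x\log N$. This proves the claims about $\Sigma_t$.

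**The expansion.** A *shape* is one of

$$X^u\rho X^{v\dagger},\qquad X^u\rho^\sharp X^{v\dagger},\qquad{\rm tr}(X^u\rho)X^v,$$

multiplied by an ordered list of closed strings. We call the first two transmitting and the third reflecting. For a coefficient vector $b$ indexed by shapes and words, let $V(b)$ be the Wick-ordered sum. With boundedly many closed strings and lengths $O(\log N)$, Appendix A gives

$$\mathbb E\|V(b)\|_J^2\lesssim\|b\|^2.\tag{B2}$$

Multiplying the output of $V(b)$ by $X_a$ either adds a letter or contracts with an existing one. The addition and the straight contraction with the adjacent letter together act as multiplication by $s_a$. By Eq. (A1), every other contraction gives $\pm1/N$ times another shape. Its coefficients arise by fixing one letter, rearranging the others and changing signs. Likewise, $\Pi$ gives $1/N$ times another shape, except on reflecting shapes with $v=\emptyset$, which it fixes. Consequently,

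$$\mathcal L'\circ V(b)=V(\mathbb Lb+N^{-1}\mathbb Bb),\qquad\mathbb B=\mathbb B_1+N^{-1}\mathbb B_2.\tag{B3}$$

On the coefficients considered here, $\mathbb B_1$ and $\mathbb B_2$ have norm at most a power of $\log N$. All these operators increase the total length by at most two.

On transmitting shapes, $\mathbb L$ acts on $(u,v)$ as $\mathcal L_\infty$ on $S_2$. On reflecting shapes, it acts on $v$ as $\mathcal L'_\infty=\mathcal L_\infty-\tau(\cdot)1$ on $L^2(\tau)$. Lemma 2 and the free analogue of Eq. (B1) give $\|e^{t\mathbb L}\|\le Ce^{-\gamma_1t}$ for some $\gamma_1>0$.

Let $P$ truncate every word at length $d$. Put $b_0(t)=\omega_t$, in the first shape without closed strings, and

$$b_j(t)=\int_0^te^{(t-t')\mathbb L}\,\mathbb BPb_{j-1}(t')\,dt'\quad(j=1,2),\qquad b=b_0+\frac{b_1}N+\frac{b_2}{N^2}.$$

Then $\|b_j(t)\|\lesssim e^{-\gamma_1t}$. Equation (B3) gives

$$\Big(\frac d{dt}-\mathcal L'\Big)V(Pb)=V\big([P,\mathbb L]b+N^{-1}(P-1)\mathbb BPb-N^{-3}P\mathbb BPb_2\big).$$

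The first two terms involve only components of $b$ of total length above $d-2$. These require at least $d/2-3$ factors of the bounded operator $\mathbb L$ in the exponential series. Their norm is $O(N^{-10})$ when $C_1$ is large. Duhamel's formula, Eq. (B2) and the bound $2\sqrt N$ now give

$$R_t:=e^{t\mathcal L'}-I(c_t)=\frac{V(Pb_1)}N+\frac{V(Pb_2)}{N^2}+R',\qquad\|R'\|_J\lesssim N^{-5/2}.$$

In particular, $\|R_t\|_J\lesssim1/N$. By (S1), $R'$ and the terms containing $b_2$ or $\mathbb B_2$ are negligible.

**The first correction.** Assume $xg_*>1$, and choose $\gamma<g_*$ with $x\gamma>1$. The operators $e^{\mathcal L'_\infty}$ and $e^{\mathcal L_\infty}$ differ by rank one. Lemma 2(b) therefore provides a finite-rank spectral projection $Q$ with $\|e^{t\mathcal L'_\infty}(1-Q)\|\le Ce^{-\gamma t}$.

The transmitting part of $b_1$, and its reflecting part with $1-Q$ applied to $v$, have norm $\lesssim N^{-x\gamma}$. Their contributions are negligible by (S1).

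What remains is reflecting and has no closed strings, since $\mathbb B_1$ creates at most one trace. It has the form $\sum_i\xi_i\otimes\zeta_i$, where the $\zeta_i$ form an orthonormal basis of the range of $Q$ and $\|\xi_i\|\lesssim N^{-x\gamma_1}$. Equation (9) also holds for the reflecting shape, which merely permutes the entries of the Choi matrix. Up to a negligible map, each term therefore has Choi matrix

$$N^{-2}\,Y_{P\xi_i}^T\otimes Y_{P\zeta_i},\qquad\|Y_{P\xi_i}\|\,\|Y_{P\zeta_i}\|\lesssim N^{-x\gamma_1}.$$

Its Hermitian part is a sum of two products of Hermitian matrices. For Hermitian contractions $B,B'$, the matrix $\mathbb 1+B\otimes B'=\frac12\sum_\pm(\mathbb 1\pm B)\otimes(\mathbb 1\pm B')$ is separable. These terms are thus negligible, and Proposition 4 follows. ∎

## Appendix C: The Bound on Product States

Decoupling every letter would cost a factor exponential in the word length, and hence a power of $N$. We instead insert independent matrices at a bounded number of positions.

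Let $l=\lceil\beta\log N\rceil$ and $\kappa=N^{\beta'}$. We choose $\beta>0$ small and then $\beta'>0$ much smaller, with $(5m)^l\le N^{1/10}$ and $\kappa\le N^{1/10}$.

**Step 1: short words.** We show that, with probability at least $1-N^{-4}$,

$$\|Y_\xi\|\le2\kappa\|\xi\|\quad\text{for all }\xi\text{ supported on words of one length}\le l.\tag{C1}$$

Define the free Wick polynomials by $W_\emptyset=1$ and $W_{aw}=X_aW_w-\delta_{aw_1}W_{w_2w_3\cdots}$, and extend linearly to $W_\xi$. By Eq. (A1), the matrices $:\!X^w\!:$ obey the same recursion up to $1/N$ times a sum of at most $2l$ Wick-ordered strings, each with at most one closed string. By Eq. (A2) and a union bound, with probability $1-O(N^{-5})$ all these sums have norm at most $N^{1/10}$, and $\|X_a\|\le3$. Induction gives $\|W_w\,-:\!X^w\!:\|\le5^{|w|}N^{-9/10}$. Hence $\|W_\xi-Y_\xi\|\le\|\xi\|$.

Let $\mathcal G_j$ be the set of matrix tuples with $\|W_\xi\|\le\kappa\|\xi\|$ for all $\xi$ of one length $\le j$. The recursion implies

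$$W_w(X)-W_w(X')=\sum_{w=uav}W_u(X)(X_a-X_a')W_v(X').$$

Take unit vectors $\phi,\psi$ and $X,X'\in\mathcal G_j$. For fixed $|u|,|v|\le j$, the matrices with columns $W_u(X)^\dagger\phi$ and $W_v(X')\psi$ have norm at most $\kappa$. For a unit $\xi$ of length $j+1$, the function $\|W_\xi(X)\|$ is therefore $l\kappa^2$-Lipschitz on $\mathcal G_j$ in the Hilbert–Schmidt norm.

Extend this function with the same Lipschitz constant. If $\mathbb P(\mathcal G_j)\ge3/4$, its median is at most $\kappa/4$ by Eq. (8). Gaussian concentration gives

$$\mathbb P(\mathcal G_j,\ \|W_\xi\|>\kappa/2)\le e^{-N/Cl^2\kappa^2}.$$

A $\frac12$-net of the vectors $\xi$ has at most $5^{2m^l}$ points. Induction on $j$ gives $\mathbb P(\mathcal G_l)\ge1-e^{-\sqrt N}$, which proves Eq. (C1).

**Step 2: independent insertions.** At the cost of a power of $\log N$, assume that $c_{uv}$ is supported on one pair of lengths. Mark every $l$th position of both words. The number $n$ of marks is bounded, and they leave $n+2$ segments of length below $l$. With $\delta=1/\log N$ and independent GUE families $Z^{(i)}$, write

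$$Z=\sqrt{1-n\delta}\,Z^{(0)}+\sqrt\delta\sum_{i=1}^nZ^{(i)}.$$

Let $X^{(0)}$ be built from $Z^{(0)}$ as $X$ is from $Z$. Define $\tilde I$ like $I(c)$, using $Z^{(i)}$ at the $i$th mark and $X^{(0)}$ elsewhere.

The conditional expectation of a Wick product is the Wick product of the conditional expectations [18]. Given $X$, the means of $X^{(0)}$ and $Z^{(i)}$ are $\sqrt{1-n\delta}\,X$ and $\sqrt{\delta/2}\,X$ (or $\sqrt\delta X$ in the unitary class). Therefore

$$\mathbb E[\tilde I\,|\,X]=\lambda I(c),\qquad\lambda\ge(\log N)^{-C}.\tag{C2}$$

Let $\tilde M=\sum c_{uv}D_u(\cdot)D_v'^\dagger$ be the same expression with each segment Wick ordered separately. Given $X^{(0)}$, the families $D$ and $D'$ are independent.

Average $\|\tilde M-\tilde I\|_J^2$ over the marked matrices. By Eq. (A1), this leaves $n+2$ normalized traces, one for each segment. As in Eq. (9), only pairings that join different segments within each copy survive. Suppose that $j\ge2$ traces are not alone in their components. Fact (ii) gives a factor $N^{-j}$. Each copy of $c$ has at most $jl/2$ self-contractions, and each costs at most $\sqrt m$ in $\ell^2$ norm. Facts (i) and (iii) give

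$$\mathbb E\|\tilde M-\tilde I\|_J^2\lesssim\sum_{j\ge2}\Big(\frac{m^{l/2}}N\Big)^j\|c\|_2^2\lesssim\frac{m^l}{N^2}\|c\|_2^2.\tag{C3}$$

The same calculation gives $\mathbb E\|\tilde I\|_J^2\lesssim\|c\|_2^2$.

**Step 3: moments of order $N$.** Condition on a value of $X^{(0)}$ in the event $\mathcal G$ of Eq. (C1). Write $[f]=(\mathbb E\|f\|^N)^{1/N}$. We claim that $D_\xi=\sum_u\xi_uD_u$ satisfies

$$[D_\xi]\le\kappa'\|\xi\|,\qquad\kappa'=(C\kappa)^{n+1}.\tag{C4}$$

Without marks this is Eq. (C1). Otherwise, separate the first segment and the first mark, $D_\xi=\sum_{w,a}Y_wZ_a^{(1)}D_{\xi_{wa}}$. For unit vectors $\phi,\psi$,

$$\langle\phi|D_\xi|\psi\rangle=\sum_a{\rm tr}(Z_a^{(1)}B_a),\qquad B_a=\sum_wD_{\xi_{wa}}|\psi\rangle\langle\phi|Y_w.$$

Given the later marks, this is Gaussian with variance $N^{-1}\sum_a\|B_a\|_2^2$. The matrix with rows $\langle\phi|Y_w$ has norm at most $2\kappa$, so $\|B_a\|_2^2\le4\kappa^2\sum_w\|D_{\xi_{wa}}\|^2$. Minkowski's inequality gives

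$$[\langle\phi|D_\xi|\psi\rangle]\le C\kappa\Big(\sum_{w,a}[D_{\xi_{wa}}]^2\Big)^{1/2}.$$

A maximum over a net of $e^{CN}$ pairs $\phi,\psi$ changes this bound only by a constant factor. Induction on the number of marks proves Eq. (C4).

We now use the Gaussian comparison familiar from the Hanson–Wright inequality [23]. Fix four unit vectors, and put $\alpha_u=\langle\phi|D_u|\psi\rangle$ and $\alpha'_v=\langle\psi'|D_v'^\dagger|\phi'\rangle$. Let $\mathbf g$ be an independent standard complex Gaussian vector. Applying Eq. (C4) first to $D$ and then to $D'$ gives

$$[\alpha^Tc\alpha']\le\kappa'[c\alpha']\le\frac{C\kappa'}{\sqrt N}[\mathbf g^Tc\alpha']\le\frac{C\kappa'^2}{\sqrt N}[c^T\mathbf g]\le C\kappa'^2\Big(\frac{\|c\|_2}{\sqrt N}+\|c\|_\infty\Big).$$

The last step is Gaussian concentration. A net over the four vectors gives the same bound for $[\,\|\tilde M\|_{1\to\infty}]$.

Finally, set $M=\lambda^{-1}\mathbb E[\tilde M1_{\mathcal G}\,|\,X]$. By Eq. (C2),

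$$\mathcal E=\lambda^{-1}\mathbb E[(\tilde I-\tilde M)1_{\mathcal G}+\tilde I1_{\mathcal G^c}\,|\,X].$$

Choose $\beta$ so that $m^l\le N^\epsilon$, and then $\beta'$ so that $\kappa'^2\le N^{\epsilon/2}$. Equation (C3), the bound $\mathbb P(\mathcal G^c)\le N^{-4}$, and the inequalities of Jensen and Markov give Eq. (13). ∎

## Appendix D: Properties of the Free Dynamics

**Proof of Lemma 2(a) and (b).** On Fock space, $W_w(s)=\sum_{w=uv}\ell_u\ell_{\bar v}^\dagger$, where $\bar v$ is the reversed word. Treating each pair of lengths as a block matrix gives the Haagerup–Bożejko inequality [24], with arbitrary operator coefficients $B_w$:

$$\Big\|\sum_{|w|\le d}W_w(s)\otimes B_w\Big\|\le(d+1)^{3/2}\Big(\sum_w\|B_w\|^2\Big)^{1/2}.\tag{D1}$$

For $c$ supported on lengths at most $d$, put $\Phi_c=\sum c_{uv}W_u(s)(\cdot)W_v(s)^\dagger$. Then

$$\|\Phi_c\|_{S_p\to S_p}\le(d+1)^3\|c\|_p,\qquad1\le p\le2.\tag{D2}$$

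For $p=1$, use the singular value decomposition of $c$. For $p=2$, apply Eq. (D1) twice. Bilinear interpolation gives the other cases.

The Taylor polynomial of $e^{t\mathcal L_\infty}$ of order $\lfloor d/2\rfloor$ equals $\Phi_c$, where $c$ is its value on $|\emptyset\rangle\langle\emptyset|$. Hence, for $d\ge C_0(t+1)$ with $C_0$ large, and $c_t=P\omega_tP$,

$$\|\omega_t-c_t\|_1\le e^{-d},\qquad\|e^{t\mathcal L_\infty}-\Phi_{c_t}\|\le e^{-d}.\tag{D3}$$

The second bound holds on $S_p$ and on $L^2(\tau)$. The term without jumps gives $\|\omega_t\|_\infty\ge e^{-\|K\|t}$, so these errors are negligible on the exponential scale.

Taking $d=\lceil C_0(t+1)\rceil$, we obtain

$$\|\omega_t\|_p\le\|e^{t\mathcal L_\infty}\|_{S_p\to S_p}\le C(t+1)^3\|\omega_t\|_p.$$

Submultiplicativity gives the limit (2). Monotonicity and concavity follow from the corresponding properties of Schatten norms. Since $c_t$ has rank at most $m^{d+1}$ and trace close to one, $g(\theta)\le C\theta$. These properties imply continuity, which proves (a).

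Now restrict $\Phi_c$ on $L^2(\tau)$ to words of length at least $2d$. Fix $|u|$, $|v|$, and the numbers of letters annihilated at the two ends. The resulting map is a rearrangement of $c$ tensored with the identity on the middle letters, so its norm is at most $\|c\|_2$. The restriction thus has norm at most $(d+1)^4\|c\|_2$. Therefore $e^{t\mathcal L_\infty}$ is a finite-rank operator plus one of norm at most $e^{-g_*t+o(t)}$, which proves (b).

**The stationary state for GinXE.** Section IV showed that $g_*>0$. For positive $y$, the coefficients on short words obey $|\tau(W_w^\dagger y)|\le\|W_w\|\tau(y)$. The preceding decomposition gives, for a large fixed $T$,

$$\|e^{T\mathcal L_\infty}y\|_\tau\le\tfrac12\|y\|_\tau+C\tau(y).$$

Thus $e^{t\mathcal L_\infty}(1)$ is bounded in $L^2(\tau)$. A weak limit of its time averages is a positive stationary $\sigma$ with $\tau(\sigma)=1$. Applying the same decomposition to $\sigma=e^{t\mathcal L_\infty}\sigma$, the component of $\sigma$ on words longer than $4d$ has norm at most $e^{-g_*t+o(t)}$. Equation (D1) then shows that $\sigma\in\mathcal A$.

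Suppose that a positive functional $\varphi$ vanishes on $\sigma$. By the Cauchy–Schwarz inequality it vanishes on $A\sigma+\sigma A^\dagger$, and hence on $\mathcal J(\sigma)$. Iterating, $\varphi(\mathcal J^n\sigma)=0$ for all $n$. It therefore suffices to show that some $\mathcal J^n\sigma$ is invertible.

First consider $\mathcal J^n(1)$. In its moments, a noncrossing pairing joins only letters at equal depth [25], so we may use a new free circular family at each step. The $S$-transforms then obey the compound Wishart recursion $S_{n+1}(z)=S_n(z/k)/(1+z/k)$ [16]. The law of $\mathcal J^n(1)$ is the free multiplicative convolution of Marchenko–Pastur laws with ratios $k^{-1},\dots,k^{-n}$. Consequently,

$$\mathcal J^n(1)\ge c_1:=\prod_{j\ge1}(1-k^{-j/2})^2>0.$$

The same bound holds for the adjoint map $\mathcal J^\dagger$.

Write $L_\alpha^\dagger=f_\alpha+h_\alpha^\dagger$, where $f_\alpha,h_\alpha=(\ell_\alpha\mp i\ell_{k+\alpha})/\sqrt2$. Since $h_\alpha^\dagger f_{\alpha'}=0$,

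$$L^\dagger_{\alpha_n}\cdots L^\dagger_{\alpha_1}=f_{\alpha_n}L^\dagger_{\alpha_{n-1}}\cdots L^\dagger_{\alpha_1}+h^\dagger_{\alpha_n}\cdots h^\dagger_{\alpha_1}.$$

The column formed by the last terms has norm at most one. With $\Psi(y)=\frac1k\sum_\alpha f_\alpha^\dagger yf_\alpha$, a geometric sum gives, uniformly in $j$,

$$\mathcal J^{n+j}(\sigma)=\mathcal J^n(\Psi^j\sigma)+O(k^{-n/2}).$$

Consider a monomial $\ell_u\ell_v^\dagger$, written in an orthonormal basis of letters containing the $f_\alpha$. If $|u|=|v|$, then $\Psi^j$ eventually maps it to a fixed scalar. Otherwise, only boundedly many of the $k^j$ terms are nonzero, and the image tends to zero. By density, $\Psi^j\sigma$ converges in norm to a scalar. Its vacuum expectation is $\tau(\mathcal J^j\sigma)=\tau(\sigma\,\mathcal J^{\dagger j}(1))\ge c_1$. Thus $\mathcal J^{n+j}\sigma\ge c_1^2/2$ for large $n$ and $j$, and $\sigma$ is invertible.

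**Proof of Lemma 2(d).** Call $(\nu,\iota)$ *attainable* if, for every $\epsilon>0$ and all large $t$,

$$F_t(\lceil e^{(\nu+\epsilon)t}\rceil)\ge e^{-(\iota+\epsilon)t}.$$

The attainable set is closed. To show that it is convex, divide a long time as $t=t_1+T+t_2$ with $T=\sqrt t$, and use one cutoff $d=O(t)$. Let $\hat c_i=\sum_{j\le r_i}\lambda_{ij}|\xi_{ij}\rangle\langle\xi_{ij}|$ be the leading part of $c_{t_i}$, with trace $F_i$. Up to the truncation error, $\omega_t$ dominates $\varrho=\Phi_{\hat c_2}e^{T\mathcal L_\infty}(\hat c_1)$. Moreover,

$${\rm tr}\varrho=\tau(E_2\,e^{T\mathcal L_\infty}E_1),\qquad E_1=\sum_j\lambda_{1j}W_{\xi_{1j}}W_{\xi_{1j}}^\dagger,\quad E_2=\sum_j\lambda_{2j}W_{\xi_{2j}}^\dagger W_{\xi_{2j}}.$$

Here $\tau(E_i)=F_i$ and $\|E_i\|\le(d+1)^3F_i$. Lemma 2(c) gives ${\rm tr}\varrho\ge F_1F_2/C$ for large $t$. Truncating the middle evolution by Eq. (D3) changes $\varrho$ by at most $(d+1)^3e^{-T}F_1F_2$ in trace norm, and leaves rank at most $r_1r_2e^{CT}$. Hence

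$$F_t(\lceil r_1r_2e^{CT}\rceil)\ge F_{t_1}(r_1)F_{t_2}(r_2)/C,$$

which proves convexity.

Next, let $g$ be differentiable at $\theta\in(0,\frac12)$, and let $r_t$ maximize $r^{-\theta}F_t(r)$ over $r\le m^{d+1}$. The $r$th eigenvalue of $\omega_t$ is at most $F_t(r)/r$. Summing $p$th powers gives $\|\omega_t\|_p\le Ct\,r_t^{-\theta}F_t(r_t)$. Hölder's inequality gives $F_t(r_t)\le r_t^{\theta'}e^{-g(\theta')t+o(t)}$ for every $\theta'$. Every limit point $\nu$ of $t^{-1}\log r_t$ therefore satisfies $g(\theta')\le g(\theta)+(\theta'-\theta)\nu$, and so equals $g'(\theta)$.

It follows that $(\nu,g(\theta)-\theta\nu)$ is attainable. By closedness and convexity, this extends to every interior $\theta$ and every $\nu$ between the one-sided derivatives. It also holds at the endpoints, with $\nu$ the one-sided derivative.

Finally, let $\theta$ attain the minimum defining $\chi(x)$. We can choose $\nu$ with $x\nu=1$ if $\theta$ is interior, $x\nu\ge1$ if $\theta=\frac12$, and $x\nu\le1$ if $\theta=0$. In each case $\theta x\nu-\frac12(x\nu-1)_+=\theta$. For a suitable $r=N^{x\nu+o(1)}$,

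$$\frac{F_t(r)}{1+\sqrt{r/N}}\ge N^{-xg(\theta)+\theta-o(1)}=N^{\chi(x)-1-o(1)}.\qquad∎$$

## References

1. W. H. Zurek, Rev. Mod. Phys. **75**, 715 (2003).
2. Z. Xu, L. P. García-Pintos, A. Chenu, and A. del Campo, Phys. Rev. Lett. **122**, 014103 (2019).
3. S. Denisov, T. Laptyeva, W. Tarnowski, D. Chruściński, and K. Życzkowski, Phys. Rev. Lett. **123**, 140403 (2019).
4. T. Can, J. Phys. A **52**, 485302 (2019).
5. L. Sá, P. Ribeiro, and T. Prosen, J. Phys. A **53**, 305303 (2020).
6. L. Sá, P. Ribeiro, and S. Denisov, arXiv:2605.21628.
7. Y. Yang, Z. Xu, and A. del Campo, *Decoherence rate in random Lindblad dynamics*, arXiv:2402.04705.
8. M. Horodecki, P. W. Shor, and M. B. Ruskai, Rev. Math. Phys. **15**, 629 (2003).
9. M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. **80**, 5239 (1998).
10. E. P. Hanson, C. Rouzé, and D. Stilck França, arXiv:1902.08173.
11. G. Aubrun, Random Matrices Theory Appl. **1**, 1250001 (2012).
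12. G. Aubrun, S. J. Szarek, and D. Ye, Commun. Pure Appl. Math. **67**, 129 (2014).
13. M. Huber, L. Lami, C. Lancien, and A. Müller-Hermes, Phys. Rev. Lett. **121**, 200503 (2018).
14. M. Fukuda and I. Nechita, arXiv:1411.6881.
15. B. Collins, Z. Yin, and P. Zhong, arXiv:1803.00143.
16. A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).
17. D. Voiculescu, Invent. Math. **132**, 189 (1998).
18. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chaps. 3 and 4.
19. L. Gurvits and H. Barnum, Phys. Rev. A **66**, 062311 (2002).
20. M. Christandl, A. Müller-Hermes, and M. M. Wolf, arXiv:1807.01266.
21. OpenAI, *Entanglement with zero distillable secret key in local dimension ten*, preprint (2026), github.com/openai/math.
22. A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, arXiv:2108.06312.
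23. M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).
24. U. Haagerup, Invent. Math. **50**, 279 (1979); M. Bożejko, Infin. Dimens. Anal. Quantum Probab. Relat. Top. **2**, 203 (1999).
25. T. Kemp and R. Speicher, J. Funct. Anal. **251**, 141 (2007).
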